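\documentclass[a4paper,11pt]{amsart}
\usepackage{amsmath,amssymb}
\usepackage[margin=2.7cm]{geometry}
\usepackage[colorlinks=true,linkcolor=red,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb R}
\newcommand{\T}{\mathbb T}
\newcommand{\Z}{\mathbb Z}
\newcommand{\px}{\partial_x}
\newcommand{\ep}{\varepsilon}
\newcommand{\cN}{\mathcal N}
\newcommand{\cR}{\mathcal R}
\newcommand{\cA}{\mathcal A}
\newcommand{\sG}{\mathsf G}
\newcommand{\sL}{\mathsf L}
\newcommand{\sK}{\mathsf K}
\newcommand{\sM}{\mathsf M}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\im}{Im}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\sgn}{sgn}

\begin{document}
\title[Limits of rapid stabilization for KdV-type equations]
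{On the limits of rapid stabilization for higher-order KdV-type equations on the circle}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
The KdV-type equation of order $2j+1$ on the circle, with a mass-preserving internal control, is globally stabilized by a damping, and locally stabilized at any rate $\lambda$ by Slemrod's Gramian feedback. We show that the second result cannot be made global in general. For every $j\ge1$ and $\lambda>0$, the Gramian closed loop has as many nonzero steady states of mean zero as one wishes once the actuator is narrow enough. The obstruction is not particular to this feedback. Fix $\lambda>\Lambda_j$, where $\Lambda_j\in(\sqrt3,2.15)$ is explicit. For an actuator of small width $\ep$, every linear feedback with linearized decay rate $\lambda$ and with gain of the optimal order $\ep^{-1/2}$ has a nonconstant steady state, of mean zero for KdV and of arbitrarily small mean for $j\ge2$. Finally, for large $j$ and under an explicit condition on the actuator and on $\lambda$, the Gramian closed loop has two nonzero steady states which attract open sets of mean-zero data.
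\end{abstract}
\maketitle

\section{Introduction}

\subsection{Model description}
The Korteweg--de Vries (KdV) and Kawahara equations describe long water waves travelling in one direction. They are the cases $j=1$ and $j=2$ of a family whose controlled version on $\T=\R/2\pi\Z$ is
\begin{equation}\label{eq:kdv}
\partial_tu+(-1)^{j+1}\px^{2j+1}u+u\px u=Gh,\qquad
Gh=g\Big(h-\int_\T gh\,dy\Big).
\end{equation}
The state $u$ and the control $h$ are real. The actuator $g$ is smooth and nonnegative, with $\int_\T g=1$, and $\omega=\{g>0\}$ is the control region. The operator $G$ is self-adjoint and $G1=0$, so the mean $[u]=\frac1{2\pi}\int_\T u$ is conserved.

\subsection{Problems under consideration}
A linear feedback $h=-Fu$, with $F$ real and $F1=0$, turns \eqref{eq:kdv} into
\begin{equation}\label{eq:loop}
\partial_tu=Au-u\px u-GFu,\qquad A=(-1)^j\px^{2j+1}.
\end{equation}
Two choices are standard. One is the damping $F=G$. The other is Slemrod's feedback \cite{Sl}, defined on mean-zero functions, for $\lambda>0$, by
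\begin{equation}\label{eq:slemrod}
F_\lambda=GL_\lambda^{-1},\qquad K_\lambda=GF_\lambda,\qquad
L_\lambda=\int_0^1e^{-2\lambda t}e^{-tA}G^2e^{tA}\,dt .
\end{equation}
The semigroup generated by $A-K_\lambda$ on mean-zero functions decays at least like $e^{-\lambda t}$. We consider two problems.

\medskip\noindent\textbf{Global problem}: \textit{If $F=F_\lambda$, does every solution of \eqref{eq:loop} tend to its mean?}

\medskip\noindent\textbf{Rate problem}: \textit{Among all linear feedbacks with the same order of gain as $F_\lambda$, which decay rates are compatible with global convergence?}

\subsection{Review of the results in the literature}
For KdV, Russell and Zhang \cite{RZ} proved that the damping stabilizes small solutions. Laurent, Rosier and Zhang \cite{LRZ} proved that it stabilizes all solutions, and that Slemrod's feedback stabilizes small ones at a prescribed rate. To obtain both properties they combined the two laws in a nonlinear time-periodic feedback. Global stabilization of the Kawahara equation is due to Zhao and Zhang \cite{ZZ}, and local stabilization by $F_\lambda$ for every $j$ to Zhao and Bai \cite{ZB}.

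Our starting point is the work of Capistrano-Filho, Kwak and Vielma Leal \cite{CKV}. Their Theorem 1.2 is the local result for $F_\lambda$, and their Question $\mathcal B$ asks whether all solutions of that closed loop converge exponentially to their mean. Their Theorem 1.4 gives a positive answer, for every $j$ and $g$, for the damping, which they label $\lambda=0$. As far as we know, the case $\lambda>0$ has remained undecided, even for KdV.

In finite dimension it is known that fast linear feedback may destroy global stability through peaking \cite{SK}. Positive realness conditions for global stabilization appear in \cite{KS}, and linear feedback for systems with a conservative quadratic term is studied in \cite{BCR}. The obstruction found here comes instead from the stationary periodic waves of the uncontrolled equation.

\subsection{Notation and main results}
Write $d=2j+1$, $e_k=e^{ikx}$ and $D=|\px|$, so that $A=\px D^{2j}$ and $Ae_k=ik^de_k$. We use $(u,v)=[u\bar v]$, $\|u\|^2=(u,u)$ and $\hat u(k)=(u,e_k)$. The mean-zero subspaces of $H^s(\T)$ and $L^2(\T)$ are $H^s_0$ and $L^2_0$. Fourier indices are nonzero unless stated otherwise. A \emph{steady state} is a real time-independent solution $u\in H^d$ of \eqref{eq:loop}.

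Fix any nonnegative $\rho\in C_c^\infty(-1,1)$ with $\int\rho=1$. The actuator of width $\ep\in(0,1]$ is
\[
g_\ep(x)=\ep^{-1}\rho(x/\ep),\qquad |x|\le\pi .
\]
Constants may depend on $\rho$. Our first result answers the global problem in the negative, at every order and every rate.

\begin{theorem}\label{thm:gram}
Let $j\ge1$, $\lambda>0$ and $N\ge1$. There is $\ep_0>0$ such that, for $g=g_\ep$ with $\ep<\ep_0$, the system \eqref{eq:loop} with $F=F_\lambda$ has at least $N$ nonzero steady states of mean zero. Moreover, every nonempty open set $\omega\subset\T$ is the control region of some actuator for which the same conclusion holds.
\end{theorem}

Thus, without a further hypothesis on $g$, the smallness assumption in \cite[Theorem 1.2]{CKV} and \cite[Theorem 1.3]{LRZ} cannot be removed for the feedback used there, and \cite[Theorem 1.4]{CKV} extends to no $\lambda>0$.

For $g=g_\ep$ we shall see that $F_\lambda$ satisfies the gain bound
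\begin{equation}\label{eq:gain}
\|Fu\|\le M\ep^{-1/2}\|u\|_{H^j},\qquad u\in H_0^j,
\end{equation}
with $M$ independent of $\ep$. No gain $o(\ep^{-1/2})$ achieves a fixed positive rate (Remark \ref{rem:order}). So \eqref{eq:gain} is the optimal order of gain, and for the linearized equation it allows any rate. The second result shows that global convergence imposes a bound on the rate, whatever the value of $M$. Set
\[
\Lambda_j=\Big(\frac{3\cdot2^{2j+1}-1}{2^{2j+1}-3}\Big)^{1/2}.
\]
These numbers decrease from $\Lambda_1=\sqrt{23/5}<2.15$ to $\sqrt3$.

\begin{theorem}\label{thm:limit}
Let $j\ge1$, $\lambda>\Lambda_j$, $M>0$ and $\mu_0>0$. There is $\ep_0>0$ such that the following holds for $g=g_\ep$ with $\ep<\ep_0$. Let $F$ be any linear feedback satisfying \eqref{eq:gain} such that all eigenvalues of $A-GF$ on $L_0^2$ have real part at most $-\lambda$. Then \eqref{eq:loop} has a nonconstant steady state $u$ with $0\le[u]<\mu_0$. If $j=1$, one can take $[u]=0$.
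\end{theorem}

For $j\ge2$ the theorem becomes false if $\Lambda_j$ is replaced by $0$; see Section \ref{sec:positive}.

These theorems leave open whether the failure is confined to exceptional data. For large $j$ we show that it is not. Let $E=\operatorname{span}\{\cos x,\sin x\}$, let $\Pi$ be the orthogonal projection onto $E$, and put
\[
J=\px|_E,\qquad \sG=\Pi G^2|_E,\qquad
\sL=\int_0^1e^{-2\lambda t}e^{-tJ}\sG e^{tJ}\,dt .
\]
The $2\times2$ matrices $\sG$ and $\sL$ are positive definite and do not depend on $j$.

\begin{theorem}\label{thm:sink}
Let $g$ and $\lambda>0$ satisfy
\begin{equation}\label{eq:cond}
\det(\sG\sL+\sL\sG)<0 .
\end{equation}
For all sufficiently large $j$, the system \eqref{eq:loop} with $F=F_\lambda$ has two distinct nonzero steady states of mean zero which are locally exponentially stable in $L_0^2$.
\end{theorem}

For each $\lambda$, condition \eqref{eq:cond} holds for $g_\ep$ with $\ep$ small. It also holds for some wide actuators: for $\lambda=1$ one may take $g$ close in $L^2$ to the normalized indicator of a third of the circle (Remark \ref{rem:example}).

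\subsection{Heuristic of the article}
The uncontrolled equation has stationary periodic waves $U$ of mean zero, and each of them generates a circle of translates $U(\cdot+\theta)$. To leading order, a narrow actuator exerts the force $f(u)\delta'$, where $\delta$ is a Dirac mass and $f$ is a linear functional. The function $\theta\mapsto f(U(\cdot+\theta))$ has mean zero, so the force vanishes somewhere on each circle. If it changes sign at a point where $U'(\theta)\ne0$, a steady state survives for $\ep>0$.

To avoid this for all waves, $f$ must annihilate every even function. Slemrod's feedback never does. For a general feedback, this parity turns the transfer function into a Blaschke product whose phase is prescribed at the frequencies $1$ and $2^{2j+1}$. This is impossible if all its zeros are far from the imaginary axis.

The tools are classical: Stokes expansions, Lyapunov--Schmidt reduction, Weyl sums, and the monotone phase argument behind the Hermite--Biehler theorem and Foster's reactance theorem.

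\subsection{Structure of the paper}
Section \ref{sec:pre} describes narrow actuators. Section \ref{sec:waves} constructs the stationary waves and proves that they persist. The three theorems are proved in Sections \ref{sec:gram}, \ref{sec:limit} and \ref{sec:sink}. Section \ref{sec:end} contains comments and open questions, and Appendix \ref{app} records the smoothness of the flow.

\section{Preliminaries}\label{sec:pre}

\subsection{Spectral gaps}
Treating separately the cases of equal and opposite signs, one finds
\begin{equation}\label{eq:gap}
|x^d-y^d|\ge\tfrac12|x-y|\max(|x|,|y|)^{2j},\qquad x,y\in\R .
\end{equation}
Consequently, if $z\in\mathbb C$ and $m\ne0$ minimizes $|\im z-m^d|$, then
\begin{equation}\label{eq:gap2}
|z-ik^d|\ge\tfrac12|k^d-m^d|\ge\tfrac14\max(|k|,|m|)^{2j},\qquad k\ne m .
\end{equation}

\subsection{Narrow actuators}
Let $g=g_\ep$. Define $\sigma>0$ and a real unit vector $\zeta\in L^2$ by
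\[
\sigma\zeta(x)=g_\ep(x)\Big(x-\ep\int y\rho(y)\,dy\Big).
\]
By scaling, $\sigma$ is a constant multiple of $\ep^{1/2}$. Let $\delta=\sum_{k\ne0}e_k\in H_0^{-1}$, so that $(\delta,v)=\overline{v(0)}$ for $v\in H^1_0$.

\begin{lemma}\label{lem:narrow}
The following hold with constants independent of $\ep$.
\begin{enumerate}
\item $\|\sigma^{-1}Gv-v'(0)\zeta\|\le C\ep^{1/2}\|v\|_{H^2}$.
\item $Ge_k=\sigma b_k\nu_k$, where $\|\nu_k\|=1$ and $c\le|b_k|\le C|k|$. For fixed $k$, we have $b_k\to ik$ and $\|\nu_k-\zeta\|\to0$ as $\ep\to0$.
\item If $F_\ep$ satisfies \eqref{eq:gain} with a fixed $M$, then the real functionals $f_\ep(u)=\sigma(F_\ep u,\zeta)$ are uniformly bounded on $H^j$, and $K^\ep=GF_\ep$ satisfies
\begin{equation}\label{eq:rankone}
K^\ep u=-f_\ep(u)\delta'+\cR_\ep u,\qquad
\|\cR_\ep\|_{H^j\to H_0^{-2}}\le C\ep^{1/2}.
\end{equation}
\end{enumerate}
\end{lemma}

\begin{proof}
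On the support of $g_\ep$ we have $|v(x)-v(0)-xv'(0)|\le C\ep^{3/2}\|v\|_{H^2}$. Since $\|g_\ep\|\le C\ep^{-1/2}$, this gives (1).

Next, $\|Ge_k\|^2=\beta(k\ep)/(2\pi\ep)$, where
\[
\beta(\xi)=\int\rho(y)^2\Big|e^{i\xi y}-\int\rho(s)e^{i\xi s}ds\Big|^2dy .
\]
This function is continuous and positive for $\xi\ne0$. It is comparable to $\xi^2$ near $0$ and has a positive limit at infinity. Hence $b_k=i\sgn(k)\|Ge_k\|/\sigma$ obeys the bounds in (2), and the limits follow from (1).

Finally, (1) gives
$(GF_\ep u,v)=(F_\ep u,Gv)=f_\ep(u)\overline{v'(0)}+O(\ep^{1/2}\|u\|_{H^j}\|v\|_{H^2})$, which is (3).
\end{proof}

\section{Stationary waves and their persistence}\label{sec:waves}

Set $\cN(u)=D^{2j}u-\frac12(u^2-[u^2])$, so that $\px\cN(u)=Au-u\px u$. A smooth real solution of $\cN(U)=0$ is called an \emph{admissible wave} if
\begin{itemize}
\item[(a)] the kernel of the symmetric operator $\cN'(U):H_0^j\to H_0^{-j}$ is spanned by $U'$;
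\item[(b)] for some $n\ge1$, $U$ has period $2\pi/n$ and $U'$ vanishes only on $(\pi/n)\Z$.
\end{itemize}
In that case $U(\cdot+\pi/n)$ is admissible too.

\subsection{Construction of the waves}

\begin{lemma}\label{lem:branch}
Let $j\ge2$. There is a real-analytic map $a\mapsto U^a\in H^j$ on an interval $[0,\bar a]$, of the form
\[
U^a=\mu(a)+2\sum_{k\ge1}a_k\cos kx,\qquad a_1=a,\quad a_k\ge0,\quad \mu(a)\ge0,\quad\mu(\bar a)=0,
\]
such that $U^a$ is admissible for $0<a\le\bar a$. For every $n\ge1$, its $n$th Taylor coefficient at $a=0$ is a cosine polynomial of degree exactly $n$.
\end{lemma}

\begin{proof}
The equation $\cN(U)=0$ reads
\begin{equation}\label{eq:stokes}
(k^{2j}-\mu)a_k=Q_k:=\frac12\sum_{m=1}^{k-1}a_ma_{k-m}+\sum_{m\ge1}a_ma_{m+k},\qquad k\ge1 .
\end{equation}

\smallskip\noindent\textit{The modes $k\ge2$.}
Take complex $a_1=a$ and $\mu$ with $|a|\le a_*:=2^{j+1/2}$ and $|\mu|\le1.1$. Let $B$ be the closed convex subset of $\ell^1$ formed by the sequences $(a_k)_{k\ge2}$ with
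\[
|a_2|\le|a|/5,\qquad \sum_{k\ge3}k^2|a_k|\le|a|/5 .
\]
On $B$ we have $s:=\sum_{k\ge1}|a_k|\le\frac{11}9|a|$ and
\[
|Q_2|\le\Big(\frac12+\frac1{45}\Big)|a|^2,\qquad
\sum_{k\ge3}|Q_k|\le\frac{s^2-|a|^2}2+\frac{s|a|}{80}\le0.27|a|^2 .
\]
Since $j\ge2$,
\[
\frac{a_*}{4^j-1.1}\le0.38,\qquad \frac{k^2a_*}{k^{2j}-1.1}\le0.64\quad(k\ge3).
\]
So $(a_k)\mapsto(Q_k/(k^{2j}-\mu))$ maps $B$ into itself, with $0.199$ and $0.173$ in place of the two constants $1/5$. Its Lipschitz constant in $\ell^1$ is at most $2\cdot\frac{11}9\cdot0.38<1$.

The iterates starting from $0$ converge uniformly in $(a,\mu)$. By induction they are holomorphic, they have nonnegative Taylor coefficients in $(a,\mu)$, and their $k$th component is divisible by $a^k$. The fixed point inherits these properties and is continuous on the closed polydisc. By \eqref{eq:stokes}, the corresponding cosine series is holomorphic with values in $H^{2j}$.

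\smallskip\noindent\textit{The mode $k=1$.}
It remains to solve $\mu+\Theta(a,\mu)=1$, where $\Theta=Q_1/a$. The function $\Theta$ has nonnegative Taylor coefficients and vanishes for $a=0$. For $a>0$ and $\mu\ge0$ it satisfies $\Theta>a_2\ge a^2/a_*^2$. Hence $\Theta(\bar a,0)=1$ for some $\bar a\in(0,a_*)$. For $0\le a\le\bar a$ there is then a unique solution $\mu(a)\in[0,1]$, and it is analytic by the implicit function theorem. Also $\mu(0)=1$, $\mu(\bar a)=0$, and $\mu(a)<1$ for $a>0$.

Write $a_k=c_ka^k+O(a^{k+1})$ along this branch. Then $c_1=1$ and $(k^{2j}-1)c_k=\frac12\sum_{m=1}^{k-1}c_mc_{k-m}$. Thus every $c_k$ is positive, which proves the assertion on Taylor coefficients.

\smallskip\noindent\textit{Admissibility.}
Let $a>0$ and $U=U^a$, which is smooth by the equation. Since $\sum_{k\ge2}k^2a_k<a$ and $|\sin kx|\le k|\sin x|$, property (b) holds with $n=1$.

We have $\max U\le1+\frac{22}9a_*<4^j$. Therefore the form $(\cN'(U)v,v)=\|D^jv\|^2-[Uv^2]$ is positive definite on the modes $|k|\ge2$, which have codimension two in $H^j_0$. At $v=U-\mu$ the equation shows that the form equals $-\|D^jv\|^2+\mu\|v\|^2<0$. So the kernel has dimension at most one, and it contains $U'$.
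\end{proof}

\begin{lemma}\label{lem:dilate}
For each $j\ge1$ there are an integer $n_0\ge1$ and a function $\Phi=2\sum_{l\ge1}a_l\cos lx$, with $a_1>0$ and $a_l\ge0$, such that $\Phi_n(x)=n^{2j}\Phi(nx)$ is admissible whenever $n\equiv1\pmod{n_0}$. For $j=1$ one can take $n_0=1$, and
\begin{equation}\label{eq:odd}
\sum_{l\ge3,\ l\ \mathrm{odd}}la_l\le a_1/2 .
\end{equation}
\end{lemma}

\begin{proof}
Dilation preserves the equation and property (b). Property (a) for $\Phi_n$ means that every $2\pi n$-periodic mean-zero solution of the ordinary differential equation
\begin{equation}\label{eq:lin}
Av-(\Phi v)'=0
\end{equation}
is a multiple of $\Phi'$.

For $j\ge2$ take $\Phi=U^{\bar a}$. Let $\sM$ be the monodromy matrix of \eqref{eq:lin} over $[0,2\pi]$. Let $n_0$ be a common multiple of the orders of the roots of unity in its spectrum. If $n\equiv1\pmod{n_0}$, then $I+\sM+\dots+\sM^{n-1}$ is invertible, so $\ker(\sM^n-I)=\ker(\sM-I)$. Every $2\pi n$-periodic solution is thus $2\pi$-periodic, and Lemma \ref{lem:branch} applies.

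For $j=1$ we use cnoidal waves. Let $0<q<1$ and let $\wp$ be the Weierstrass function with half-periods $\pi$ and $i\log(1/q)$. Its Fourier expansion \cite[\S23.8]{DLMF} gives
\[
U:=-12\wp\big(x+i\log(1/q)\big)=\mu(q)+24\sum_{l\ge1}\frac{lq^l\cos lx}{1-q^{2l}},
\qquad \mu(q)=1-24\sum_{l\ge1}\frac{lq^{2l}}{1-q^{2l}} .
\]
Since $\wp''-6\wp^2$ is constant, $\cN(U)=0$. Since $\wp'$ vanishes only at half-periods, $U'$ vanishes only on $\pi\Z$. We have $\mu'<0$, and $\mu$ has a zero, at which $q^2<1/24$. Let $\Phi$ be the corresponding wave.

Translation, scaling and variation of $q$ give the solutions $\Phi'$, $2\Phi+x\Phi'$ and $\partial_qU$ of the third-order equation \eqref{eq:lin}. The second is unbounded, and the third is periodic with nonzero mean. So they form a basis, and (a) holds for every $n$. Finally, $la_l/a_1\le l^2q^{l-1}$ and $\sum_{i\ge1}(2i+1)^224^{-i}<1/2$, which proves \eqref{eq:odd}.
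\end{proof}

\subsection{Persistence under feedback}

\begin{proposition}\label{prop:persist}
Along a sequence $\ep\to0$, let $K^\ep:H^j\to L_0^2$ be real operators of the form \eqref{eq:rankone}. Assume that the $f_\ep$ are real, vanish on constants and converge weakly to $f$. Let $U$ be an admissible wave with $f(U)\ne0$. Then, for small $\ep$, the equation $Au-u\px u=K^\ep u$ has a real solution $u\in H^d$ with $[u]=[U]$, at $H^j$-distance $O(\ep^{1/2})$ from a translate of $U$.
\end{proposition}

\begin{proof}
Let $U_\theta=U(\cdot+\theta)$ and $\psi(\theta)=f(U_\theta)$. The function $\psi$ is continuous, has period $2\pi/n$ and mean zero, and $\psi(0)\ne0$. It therefore takes both signs on one of the intervals $(-\pi/n,0)$ and $(0,\pi/n)$. So there is a compact interval $I$ on which $U'\ne0$ and at whose endpoints $\psi$ has opposite signs.

For $\theta\in I$ we look for $(w,s)\in H_0^j\times\R$ such that
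\begin{equation}\label{eq:LS}
\cN(U_\theta+w)+s\delta=\px^{-1}\cR_\ep(U_\theta+w),\qquad (w,U_\theta')=0 .
\end{equation}
The map $(w,s)\mapsto(\cN'(U_\theta)w+s\delta,\,(w,U'_\theta))$ is Fredholm of index zero from $H_0^j\times\R$ to $H_0^{-j}\times\R$. If $(w,s)$ is in its kernel, pairing with $U_\theta'$ gives $sU'(\theta)=0$. Hence $s=0$, and $w=0$ by (a). The map is thus invertible, and it depends continuously on $\theta\in I$.

By the contraction principle, \eqref{eq:LS} has a solution $(w_\ep(\theta),s_\ep(\theta))=O(\ep^{1/2})$ which is continuous in $\theta$. The continuous function
\[
\theta\mapsto f_\ep\big(U_\theta+w_\ep(\theta)\big)-s_\ep(\theta)
\]
tends to $\psi$ at both endpoints of $I$. For small $\ep$ it therefore has a zero $\theta$. There $u=U_\theta+w_\ep(\theta)$ satisfies $\px\cN(u)=K^\ep u$. In particular $Au\in L^2$, so $u\in H^d$.
\end{proof}

\section{Slemrod's feedback: Proof of Theorem \ref{thm:gram}}\label{sec:gram}

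\subsection{The limiting functional}
Put
\[
\Gamma_{km}=\int_0^1e^{-2\lambda t+i(m^d-k^d)t}\,dt,\qquad \kappa=\Gamma_{kk}>0,
\]
so that $(L_\lambda e_m,e_k)=(Ge_m,Ge_k)\Gamma_{km}$. For $k\ne m$ we have $|\Gamma_{km}|\le2/|m^d-k^d|$. Hence \eqref{eq:gap} gives
\begin{equation}\label{eq:row}
\sum_{k\ne m}|\Gamma_{km}|\le C|m|^{-2j}\log(2+|m|),
\end{equation}
which is summable in $m$. So $\Gamma-\kappa I$ is compact on $\ell^1$.

If $\Gamma y=0$, then $\int_0^1e^{-2\lambda t}|\sum y_me^{im^dt}|^2dt=0$. By the Ingham--Beurling theorem \cite{KL}, exponentials with distinct real frequencies whose gaps tend to infinity form a Riesz sequence in $L^2(0,1)$. Thus $y=0$, and $\Gamma$ is invertible on $\ell^1$. Let $r\in\ell^\infty$ be the solution of the transposed system
\begin{equation}\label{eq:r}
\sum_kr_k\Gamma_{km}=1\qquad\text{for all }m .
\end{equation}
By uniqueness, $r_{-k}=\overline{r_k}$.

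\begin{lemma}\label{lem:f}
For $g=g_\ep$ and $\ep$ small, $\|F_\lambda u\|\le C\ep^{-1/2}\|u\|_{H^1}$. The associated functionals $f_\ep$ converge weakly to
\[
f(u)=\sum_k\frac{ir_k}k\,\hat u(k).
\]
\end{lemma}

\begin{proof}
Let $\Gamma^\ep_{km}=(\nu_m,\nu_k)\Gamma_{km}$. This matrix has the same diagonal as $\Gamma$. By Lemma \ref{lem:narrow}(2), \eqref{eq:row} and dominated convergence, $\Gamma^\ep\to\Gamma$ in operator norm on $\ell^1$.

For $u\in H_0^1$ let $y=(\Gamma^\ep)^{-1}(\hat u(k)/\overline{b_k})_k$. Then $\|y\|_{\ell^1}\le C\|u\|_{H^1}$. The function $p=\sigma^{-2}\sum y_mb_m^{-1}e_m\in L_0^2$ satisfies $(L_\lambda p,e_k)=\overline{b_k}(\Gamma^\ep y)_k=\hat u(k)$. Hence
\[
F_\lambda u=Gp=\sigma^{-1}\sum_my_m\nu_m ,
\]
which proves the bound. As $\ep\to0$, $y$ tends in $\ell^1$ to $y^0=\Gamma^{-1}(i\hat u(k)/k)_k$. So $f_\ep(u)=\sum y_m(\nu_m,\zeta)$ tends to $\sum y^0_m$, and this sum equals $f(u)$ by \eqref{eq:r}.
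\end{proof}

In particular $f(\cos kx)=-k^{-1}\im r_k$. We next show that these numbers have a definite sign on average.

\begin{lemma}\label{lem:avg}
The sequence $\alpha_m=-\kappa^2m^{2j}\im r_m$, $m\ge1$, is bounded. There is $c_*>0$ such that its Ces\`aro means along every infinite arithmetic progression tend to $c_*$.
\end{lemma}

\begin{proof}
By \eqref{eq:r}, $\kappa r_m=1-\sum_{k\ne m}r_k\Gamma_{km}$. With \eqref{eq:row} this shows that $(r_k-\kappa^{-1})\in\ell^1$. Therefore
\[
\sum_{k\ne m}|r_k-\kappa^{-1}||\Gamma_{km}|\le4m^{-2j}\sum_{k\ne m}\frac{|r_k-\kappa^{-1}|}{|m-k|}=o(m^{-2j}).
\]
With $\Delta=m^d-k^d$ we have $\im\Gamma_{km}=(1-e^{-2\lambda}\cos\Delta)/\Delta+O(\Delta^{-2})$. It follows that
\begin{equation}\label{eq:alpha}
\alpha_m=\sum_{h\ne0}w_{m,h}-e^{-2\lambda}\sum_{h\ne0}w_{m,h}\cos\big((m+h)^d-m^d\big)+o(1),
\end{equation}
where $w_{m,h}=m^{2j}/(m^d-(m+h)^d)$. Here we have added the term $h=-m$, which is $O(1/m)$.

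Pairing $h$ with $-h$, the first sum becomes $m^{-1}\sum_{h\ge1}\phi(h/m)$, where
\[
\phi(y)=\frac1{1-(1-y)^d}-\frac1{(1+y)^d-1}.
\]
This function extends continuously to $[0,\infty)$ and is $O(y^{-d})$ at infinity. It is positive because $(1+y)^d+(1-y)^d>2$. So the first sum tends to $c_*=\int_0^\infty\phi>0$.

For the second sum we use Weyl's inequality \cite[Lemma 2.4]{Va}. It states that, if a real polynomial $P$ of degree $d$ has leading coefficient within $q^{-2}$ of a reduced fraction with denominator $q$, then for all $\eta>0$
\[
\Big|\sum_{k=1}^He^{2\pi iP(k)}\Big|\le C_{d,\eta}H^{1+\eta}\big(q^{-1}+H^{-1}+qH^{-d}\big)^{2^{1-d}} .
\]
Dirichlet's theorem gives a reduced fraction within $1/(qH)$ of $1/(2\pi)$, with $q\le H$. Mahler's bound $|\pi-p/q|>q^{-42}$ for $q\ge2$ \cite{Ma} then forces $q\ge cH^{1/41}$. So there is $\gamma>0$ such that $|\sum_{k\in I}e^{ik^d}|\le C|I|^{1-\gamma}$ for every interval of integers $I$.

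On each side of $h=0$, the weights $w_{m,h}$ are monotone in $h$ and bounded by $2/|h|$. Summation by parts on dyadic blocks shows that the terms $|h|>H$ of the second sum in \eqref{eq:alpha} contribute $O(H^{-\gamma})$, uniformly in $m$. In particular $\alpha_m$ is bounded.

Finally, fix $h\ne0$. Along an arithmetic progression of $m$, the phase $((m+h)^d-m^d)/(2\pi)$ is a nonconstant polynomial with irrational leading coefficient, so it is equidistributed modulo one. Also $w_{m,h}\to-1/(dh)$. Hence each term of the second sum has Ces\`aro limit zero, and so does the whole sum.
\end{proof}

\subsection{Proof of Theorem \ref{thm:gram}}
By Lemmas \ref{lem:dilate} and \ref{lem:f},
\[
nf(\Phi_n)=2\kappa^{-2}\sum_{l\ge1}a_ll^{-d}\alpha_{ln}.
\]
By Lemma \ref{lem:avg} and dominated convergence, the Ces\`aro means of this quantity along $n\equiv1\pmod{n_0}$ tend to $2\kappa^{-2}c_*\sum a_ll^{-d}>0$. So $f(\Phi_n)\ne0$ for infinitely many admissible $\Phi_n$. Apply Proposition \ref{prop:persist} to $N$ of them. Their norms $n^{2j}\|\Phi\|$ are distinct and nonzero, so we obtain $N$ distinct nonzero steady states of mean zero for small $\ep$.

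Now let $\omega$ be open and nonempty. By translation we may assume that $0\in\omega$. Choose an actuator $\tilde g$ with $\{\tilde g>0\}=\omega$, and let $g=(1-t_\ep)g_\ep+t_\ep\tilde g$ with $0<t_\ep<1$. For small $\ep$ its control region is $\omega$. The operator $K_\lambda\in\mathcal L(L_0^2)$ depends continuously on $g\in L^\infty$. Take $t_\ep$ so small that it changes by at most $\ep^{1/2}$. Then \eqref{eq:rankone} holds with the same $f_\ep$, and the argument above applies. \qed

\section{The bound on the rate: Proof of Theorem \ref{thm:limit}}\label{sec:limit}

\subsection{The limiting spectrum}
Let $\lambda>0$. Along a sequence $\ep\to0$, let $F_\ep$ satisfy \eqref{eq:gain} with a fixed $M$, and suppose that $A-GF_\ep$ has no eigenvalue in $\{\re z>-\lambda\}$. Passing to a subsequence, we may assume that $f_\ep$ converges weakly to some $f$. In this section we set $r_k=-ikf(e_k)$ and
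\[
\chi(z)=1-f\big((z-A)^{-1}\delta'\big)=1+\sum_k\frac{r_k}{z-ik^d}.
\]
Here $|r_k|=|k|^{j+1}\tau_k$ with $\tau\in\ell^2$. So $\chi$ is meromorphic, and $\chi(x)\to1$ as $x\to+\infty$. On the circles $|z|=(n+\frac12)^d$, \eqref{eq:gap} gives
\begin{equation}\label{eq:circles}
|\chi(z)-1|\le2\sum_k\frac{\tau_k}{|n+\frac12-|k||}\longrightarrow0\qquad(n\to\infty),
\end{equation}
because the convolution of two $\ell^2$ sequences tends to zero.

\begin{lemma}\label{lem:spec}
All the $r_k$ are nonzero, and $\chi$ has no zero in $\{\re z>-\lambda\}$.
\end{lemma}

\begin{proof}
The operator $B_\ep(z)=z-A+GF_\ep:H_0^j\to H_0^{-j-1}$ is Fredholm of index zero, and its kernel lies in $H_0^d$. So $B_\ep(z)^{-1}$ exists and is holomorphic for $\re z>-\lambda$.

Fix $z_0$ in this half-plane, and a small circle around $z_0$ which avoids the zeros of $\chi$ and the points $ik^d$. On the circle, $Y=(z-A+\cR_\ep)^{-1}$ converges uniformly in norm to $(z-A)^{-1}$, and
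\[
B_\ep(z)^{-1}w=Yw+\frac{f_\ep(Yw)}{1-f_\ep(Y\delta')}\,Y\delta' .
\]
The denominator tends uniformly to $\chi(z)$. So $B_\ep^{-1}$ is bounded on the circle uniformly in $\ep$, and then also at $z_0$ by the maximum principle. Letting $\ep\to0$, we get
\[
\|v\|_{H^j}\le C\|(z_0-A)v-f(v)\delta'\|_{H^{-j-1}},\qquad v\in H_0^j .
\]
Taking $z_0=ik^d$ and $v=e_k$ shows that $r_k\ne0$. For any other $z_0$, taking $v=(z_0-A)^{-1}\delta'$ shows that $\chi(z_0)\ne0$.
\end{proof}

\begin{remark}\label{rem:order}
If $\|F_\ep\|_{H^j\to L^2}=o(\ep^{-1/2})$, then $f=0$, contrary to Lemma \ref{lem:spec}. So no such family achieves a fixed rate $\lambda>0$.
\end{remark}

\subsection{Functionals which annihilate even functions}

\begin{proposition}\label{prop:phase}
In the setting above, if $f(\cos kx)=0$ for all $k$, then $\lambda\le\Lambda_j$.
\end{proposition}

\begin{proof}
Now $r_k=kf(\sin kx)$ is real and even in $k$. Hence $\chi(z)+\chi(-z)=2$, and $\re\chi=1$ on the imaginary axis away from the poles. By Lemma \ref{lem:spec}, the function
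\[
S(z)=\frac2{\chi(z)}-1=\frac{\chi(-z)}{\chi(z)}
\]
is holomorphic for $\re z>-\lambda$, and it equals $-1$ exactly at the points $ik^d$. It is unimodular on the imaginary axis and $S(0)=1$. Since $S(z)S(-z)=1$, its zeros $z_n$ satisfy $\re z_n\ge\lambda$.

By \eqref{eq:circles} and the maximum principle, $|S|\le1$ in the right half-plane. An inner function which is analytic across the axis is a Blaschke product times $ce^{-bz}$, with $|c|=1$ and $b\ge0$ \cite[Chapter II]{Ga}. Here $b=0$, since $S(x)\to1$ as $x\to+\infty$. As $S$ is not constant, it has at least one zero, and
\[
S(it)=e^{-i\varphi(t)},\qquad \varphi(0)=0,\qquad
\varphi'(t)=\sum_n\frac{2\re z_n}{|it-z_n|^2}>0 .
\]
Put $T=2^d$. The first two positive solutions of $S(it)=-1$ are $1$ and $T$, and likewise on the negative side. So $\varphi(\pm1)=\pm\pi$ and $\varphi(\pm T)=\pm3\pi$.

For $\ell>0$, let $\theta_\ell(z)=\int_{-\ell}^\ell\re z\,|it-z|^{-2}dt\in(0,\pi)$ be the angle under which $[-i\ell,i\ell]$ is seen from $z$. We have shown that
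\begin{equation}\label{eq:angles}
\sum_n\theta_1(z_n)=\pi,\qquad \sum_n\theta_T(z_n)=3\pi .
\end{equation}
It therefore suffices to prove that $\theta_T(z)>3\theta_1(z)$ whenever $\re z>\Lambda_j$.

We have $2\ell\cot\theta_\ell(z)=(|z|^2-\ell^2)/\re z$. Let $x>0$ solve $x-1/x=(|z|^2-1)/\re z$. Then $\theta_1(x)=\theta_1(z)$ and $x\ge\re z$. Consequently
\[
2T\cot\theta_T(z)=x-\frac1x-\frac{T^2-1}{\re z}\le x-\frac{T^2}x=2T\cot\theta_T(x),
\]
so $\theta_T(z)\ge\theta_T(x)$. It remains to check that $\arctan(T/x)>3\arctan(1/x)$. Since $x>\sqrt3$, both sides lie in $(0,\pi/2)$. Taking tangents, the inequality becomes $T>(3x^2-1)/(x^2-3)$, which is equivalent to $x>\Lambda_j$.
\end{proof}

\subsection{Proof of Theorem \ref{thm:limit}}
Suppose that the theorem fails. Then there is a sequence $F_\ep$ as above, with $\lambda>\Lambda_j$, having no steady state of the required kind. By Proposition \ref{prop:persist}, $f(U)=0$ for every admissible wave $U$ with an allowed mean. We show that $f(\cos kx)=0$ for all $k$, which contradicts Proposition \ref{prop:phase}.

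Let $j\ge2$. The analytic function $a\mapsto f(U^a)$ vanishes for $a$ near $\bar a$, hence on $[0,\bar a]$. So $f$ annihilates all the Taylor coefficients of $U^a$ at $a=0$. By Lemma \ref{lem:branch} and induction, $f(\cos kx)=0$ for all $k$.

Let $j=1$. Then $f$ vanishes at $\Phi_n$ and at $\Phi_n(\cdot+\pi/n)$ for every $n$. Subtracting these identities, we find that the bounded sequence $t_k=f(\cos kx)/k$ satisfies
\[
a_1t_n=-\sum_{l\ge3,\ l\ \mathrm{odd}}la_lt_{ln},\qquad n\ge1 .
\]
By \eqref{eq:odd}, $\sup|t_n|\le\frac12\sup|t_n|$, so all $t_n$ vanish. \qed

\section{Attracting steady states: Proof of Theorem \ref{thm:sink}}\label{sec:sink}

In this section $g$ and $\lambda$ are fixed and $j\to\infty$. The off-diagonal entries of $L_\lambda$ outside the block $E$ are $O(\max(|k|,|m|)^{-2j})$, so the sum of their moduli tends to zero. Thus $L_\lambda$ converges in norm to $\sL\oplus\operatorname{diag}(\kappa\|Ge_k\|^2)_{|k|\ge2}$. The limit is invertible, because $\|Ge_k\|$ is positive and tends to $\|g\|$ as $|k|\to\infty$. Hence $K=K_\lambda$ converges in $\mathcal L(L_0^2)$, and
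\begin{equation}\label{eq:Klim}
\Pi K|_E\to\sK:=\sG\sL^{-1},\qquad \sup_{|k|\ge2}\big|(Ke_k,e_k)-\kappa^{-1}\big|\to0 .
\end{equation}

\subsection{A planar vector field}

\begin{lemma}\label{lem:planar}
Under \eqref{eq:cond}, the field $X(v)=(1-\frac14\|v\|^2)Jv-\sK v$ on $E$ has two nonzero zeros $\pm v_*$ at which both eigenvalues of $X'$ have negative real part.
\end{lemma}

\begin{proof}
In any orthonormal basis of the form $(p,Jp)$,
\[
\det(\Omega J-\sK)=\Omega^2+(\sK_{12}-\sK_{21})\Omega+\det\sK .
\]
The discriminant is $-\det(\sK+\sK^T)$. It is positive, since $\sK+\sK^T=\sL^{-1}(\sG\sL+\sL\sG)\sL^{-1}$. Also $\det\sK>0$ and $\tr\sK>0$. Choosing the basis so that $\sG=\operatorname{diag}(\gamma_1,\gamma_2)$, we compute
\[
\sK_{12}-\sK_{21}=\frac{(\gamma_1-\gamma_2)^2}{\det\sL}\int_0^1e^{-2\lambda t}\sin t\cos t\,dt\ge0 .
\]
So the two roots satisfy $\Omega_-<\Omega_+<0$.

Take $v_*\in\ker(\Omega_-J-\sK)$ with $\|v_*\|^2=4(1-\Omega_-)$. Then $X(\pm v_*)=0$. In the basis with $p=v_*/\|v_*\|$ we have $\sK_{11}=0$ and $\sK_{21}=\Omega_-$, hence $\sK_{12}=-\Omega_+$. Therefore
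\[
X'(\pm v_*)=\begin{pmatrix}0&\Omega_+-\Omega_-\\-\frac12\|v_*\|^2&-\tr\sK\end{pmatrix},
\]
which has negative trace and positive determinant.
\end{proof}

\begin{remark}\label{rem:example}
Let $\eta=\gamma_2/\gamma_1\le1$. Let $I_c$, $I_s$ and $I_{sc}$ be the integrals of $\cos^2t$, $\sin^2t$ and $\sin t\cos t$ against $e^{-2\lambda t}dt$ on $[0,1]$. Condition \eqref{eq:cond} reads
\[
4\eta(I_c+\eta I_s)(I_s+\eta I_c)<(1-\eta^2)^2I_{sc}^2 .
\]
It holds for small $\eta$, and $\eta\to0$ for $g=g_\ep$, $\ep\to0$, by Lemma \ref{lem:narrow}(1). For the normalized indicator of $[-\pi/3,\pi/3]$ one has $\eta=0.0778\ldots$. With $\lambda=1$ the two sides are then $0.0111\ldots$ and $0.0134\ldots$. The inequality persists for smooth $g$ close to this indicator in $L^2$.
\end{remark}

\subsection{Existence}
Let $\Pi^\perp$ and $\Pi_2$ be the projections onto the modes $|k|\ge2$ and $|k|=2$. We look for $u=2^jv+w$, with $v\in E$ and $w\in\Pi^\perp H^1$. Put $\tilde v=v+2^{-j}w$. Since $\Pi(v^2)=0$, the stationary equation is equivalent to
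\begin{align*}
0&=Jv-\px\Pi\big(vw+2^{-j-1}w^2\big)-\Pi K\tilde v,\\
w&=4^jD^{-2j}\Pi^\perp\big(\tfrac12\tilde v^2+2^{-j}\px^{-1}K\tilde v\big).
\end{align*}
The operators $4^jD^{-2j}\Pi^\perp$ tend to $\Pi_2$ in $\mathcal L(H^1)$. By \eqref{eq:Klim}, this quadratic system converges, in $C^1$ on bounded sets, to
\begin{equation}\label{eq:limsys}
Jv-\px\Pi(vw)-\sK v=0,\qquad w=\tfrac12\Pi_2(v^2).
\end{equation}
If $v=\xi e_1+\bar\xi e_{-1}$, the second equation gives $\Pi(vw)=\frac12|\xi|^2v=\frac14\|v\|^2v$. The first then becomes $X(v)=0$.

The zero $v_*$ is nondegenerate. So the implicit function theorem gives, for large $j$, a steady state $u_j=2^jv_j+w_j$ with $v_j\to v_*$ and $w_j\to w_*=\frac12\Pi_2(v_*^2)$ in $H^1$. The zero $-v_*$ gives a second steady state, which is treated in the same way.

\subsection{Stability}
The linearization at $u_j$ is $\cA=A-V$ on $L_0^2$, with domain $H_0^d$, where
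\[
V=2^jV_1+V_0,\qquad V_1\phi=\px(v_j\phi),\qquad V_0\phi=\px(w_j\phi)+K\phi .
\]
It has compact resolvent. It is a bounded perturbation of a skew-adjoint operator, so it generates a group. We claim that, for large $j$,
\begin{equation}\label{eq:res}
\|\phi\|\le C\|(z-\cA)\phi\|\qquad\text{whenever }\re z\ge0 .
\end{equation}

Choose $m$ as in \eqref{eq:gap2}, and put $n=\max(2,|m|)$. Let $P$ be the projection onto $e_m$ if $|m|\ge2$, and let $P=\Pi$ if $|m|=1$. Let $R=(z-A)^{-1}(I-P)$. The functions $v_j$ and $w_j$ are bounded in $L^\infty$. So \eqref{eq:gap2} gives the following bounds in $\mathcal L(L_0^2)$, for $i=0,1$, with $C$ independent of $j$ and $z$:
\begin{equation}\label{eq:bounds}
\|R\|\le Cn^{-2j},\qquad \|RV_i\|\le Cn^{1-2j},\qquad \|PV_i\|\le Cn .
\end{equation}
In particular $\|RV\|\le C2^{-j}$. If $(z-\cA)\phi=\psi$, then
\[
\phi=(I+RV)^{-1}(P\phi+R\psi),\qquad
\Sigma(z)P\phi=P\psi-PV(I+RV)^{-1}R\psi,
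\]
where $\Sigma(z)=P\big(z-A+V(I+RV)^{-1}\big)P$. The last right-hand side has norm at most $C\|\psi\|$. So it suffices to bound $\Sigma(z)^{-1}$ on the range of $P$.

We have $PV_1P=0$. Expanding $(I+RV)^{-1}$ and using \eqref{eq:bounds}, we find
\[
\Sigma(z)=P\big(z-A+V_0-4^jV_1RV_1\big)P+O\big(2^jn^{2-2j}+8^jn^{3-4j}\big).
\]
The error is $O(2^{-j})$, since $n\ge2$. Write $v_j=\xi e_1+\bar\xi e_{-1}$.

\medskip\noindent\textbf{\textit{Case (a): $|m|\ge2$.}} Here $\Sigma(z)$ is a scalar, and
\[
-(V_1RV_1e_m,e_m)=|\xi|^2\sum_\pm\frac{m(m\pm1)}{z-i(m\pm1)^d}
\]
has nonnegative real part. Since $[w_j]=0$, we have $(V_0e_m,e_m)=(Ke_m,e_m)$. By \eqref{eq:Klim}, $\re\Sigma(z)\ge1/(2\kappa)$ for large $j$, uniformly in $z$.

\medskip\noindent\textbf{\textit{Case (b): $|m|=1$.}} Here
\[
-4^j\Pi V_1RV_1e_{\pm1}=\frac{2^d|\xi|^2}{z\mp i2^d}\,e_{\pm1},
\]
which is uniformly bounded by \eqref{eq:gap2}. So $\Sigma(z)=z+O(1)$, and this settles large $|z|$. Uniformly for bounded $z$,
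\[
\Sigma(z)\phi\longrightarrow z\phi-J\phi+\px\Pi(w_*\phi)+\sK\phi+\tfrac12\|v_*\|^2J\phi=\big(z-X'(v_*)\big)\phi .
\]
The equality follows by differentiating \eqref{eq:limsys}, because $\Pi(v_*\Pi_2(v_*\phi))=\frac12\|v_*\|^2\phi$. By Lemma \ref{lem:planar}, the limit has a uniformly bounded inverse for $\re z\ge0$.

\medskip
This proves \eqref{eq:res}. By the Gearhart--Pr\"uss theorem \cite{Pr}, a $C_0$-semigroup on a Hilbert space is exponentially stable if the resolvent of its generator is bounded on $\{\re z\ge0\}$. Fix $t$ with $\|e^{t\cA}\|\le1/4$. By Appendix \ref{app}, the time-$t$ map of \eqref{eq:loop} is $C^1$ near $u_j$ in $L_0^2$, with derivative $e^{t\cA}$ at $u_j$. It is therefore a contraction near $u_j$, and $u_j$ is locally exponentially stable. \qed

\section{Concluding remarks and open issues}\label{sec:end}

\subsection{Small rates}\label{sec:positive}
Let $j\ge2$ and $g=g_\ep$. The damping $F=\sigma^{-2}G$ satisfies \eqref{eq:gain} by Lemma \ref{lem:narrow}(1). Pairing the stationary equation with $u$ gives $Gu=0$. So a steady state solves the uncontrolled ordinary differential equation and is constant on $\omega$. Hence it is constant.

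This feedback has a positive rate independent of $\ep$. Indeed, let $(A-GF)v=zv$ with $v\ne0$, and put $y=\sigma^{-1}Gv=\sum b_k\hat v(k)\nu_k$. Then
\[
-\re z\,\|v\|^2=\|y\|^2,\qquad |z-ik^d||\hat v(k)|\le|b_k|\|y\| .
\]
With $m$ as in \eqref{eq:gap2}, we get $\sum_{k\ne m}|b_k\hat v(k)|\le C\|y\|\sum|k|^{2-2j}\le C\|y\|$. The expansion of $y$ then gives $|b_m\hat v(m)|\le C\|y\|$ as well. Thus $\|v\|\le C\|y\|$ and $\re z\le-C^{-2}$. So the best constant in Theorem \ref{thm:limit} lies in $(0,\Lambda_j]$ when $j\ge2$.

\subsection{Open issues}
Some restriction on $g$ is needed in Theorem \ref{thm:gram}: for constant $g$ one has $K_\lambda u=\kappa^{-1}(u-[u])$, and every solution converges to its mean. Theorem \ref{thm:limit} says nothing about nonlinear feedbacks, or about linear ones whose gain is much larger than $\ep^{-1/2}$. Our proofs also leave the following questions open.

\medskip\noindent\textbf{Problem $\mathcal A$:} If $g$ is fixed and vanishes on an interval, does $F_\lambda$ fail to stabilize $L_0^2$ globally for all large $\lambda$?

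\medskip\noindent\textbf{Problem $\mathcal B$:} What is the best constant in Theorem \ref{thm:limit}, and can one take $[u]=0$ when $j\ge2$?

\medskip\noindent\textbf{Problem $\mathcal C$:} Does $F_\lambda$ have attracting nonzero steady states for KdV with a narrow actuator?

\appendix
\section{Smoothness of the flow}\label{app}

We recall Bourgain's argument \cite{Bo} in the simple case $j\ge2$. Let $X^{0,b}$ be the space with norm $\|e^{-tA}u\|_{H_t^bL_x^2}$. By \cite[Lemma 3.1]{CKV}, $X^{0,b}\subset L^4(\R\times\T)$ for $b>(j+1)/(4j+2)$, and in particular for $b=1/3$.

For integers $p,q\ge1$ and $n=p+q$, we have $n^d-p^d-q^d\ge n^d-n(n-1)^{2j}\ge n^{2j}$. By symmetry, $|k^d-k_1^d-k_2^d|\ge k^4$ whenever $k=k_1+k_2$ and $kk_1k_2\ne0$. So $|k|$ is controlled by the fourth root of the largest of the three modulations. Argue by duality, placing the factor with the largest modulation in $L^2$ and the other two in $L^4$. For functions of spatial mean zero this gives
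\[
\|\px(uv)\|_{X^{0,-1/3}}\le C\|u\|_{X^{0,1/3}}\|v\|_{X^{0,1/3}} .
\]
The operator $K_\lambda$ is bounded on $L^2_tL^2_0$. On a time interval of length $T\le1$, the Duhamel operator maps $X^{0,-1/3}$ to $X^{0,3/5}$ with norm $O(T^{1/15})$; see \cite[Section 2.6]{Tao}.

Hence \eqref{eq:loop} with $F=F_\lambda$ is solved by contraction in $X^{0,3/5}\subset C_tL_x^2$, for a time depending only on the norm of the data. The solution depends analytically on the data in $L_0^2$, and its derivative solves the linearized equation. Near a steady state, finitely many such steps cover any given time interval.

\end{document}
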